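# ON THE NUMBER OF LEVELS IN THE SUBDIFFERENTIAL ESTIMATE FOR AN UPPER LIMIT OF CONTINUOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a reflexive space, Khlopin approximated each Fréchet subgradient of an upper limit of continuous functions by convex combinations of subgradients of these functions, taken at points where their values are almost equal. We determine how many distinct values, or levels, are needed in the worst case. On a nonzero reflexive space $\mathbb X$, the answer is one for $C^1$-smooth functions and two for locally Lipschitz functions. For every modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$, it is $\dim\mathbb X+1$, so there is no finite bound in infinite dimensions. The last lower bound persists for Clarke subgradients. In every nonreflexive space, the one-level estimate fails for smooth convex functions, even after weak* closure.

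**Keywords:** Fréchet subdifferential, Upper limit of continuous functions, Mean value inequality, Level set, Helly's theorem, Reflexive space.

## 1. Introduction

We start from an estimate for the upper limit $f_{\sup}\triangleq\limsup_{\theta\uparrow\infty}f_\theta$ of functions $f_\theta:\mathbb X\to\mathbb R$, $\theta\in[0;\infty)$.

**Proposition 1** [10, Proposition 2]. *Let $\mathbb X$ be reflexive, let all $f_\theta$ be continuous, and let $\xi\in\hat\partial\operatorname{lsc}f_{\sup}(\check x)$. Put $\check y\triangleq\operatorname{lsc}f_{\sup}(\check x)$. For every $\delta>0$, there are finitely many subgradients $\zeta_i\in\hat\partial f_{\theta_i}(x_i)$ and convex coefficients $\alpha_i$ such that*

$$\theta_i>1/\delta,\qquad \|x_i-\check x\|\le\delta,\qquad \Big\|\xi-\sum_i\alpha_i\zeta_i\Big\|\le\delta, \tag{1.1}$$

$$|f_{\theta_i}(x_i)-\check y|<\delta. \tag{1.2}$$

Call $f_{\theta_i}(x_i)$ the *level* of $\zeta_i$. Condition (1.2), which comes from the two-sided mean value inequality [10, Theorem 1], makes the levels almost equal. In the classical formula for a maximum of finitely many smooth functions, they are exactly equal. Our goal is to find how far (1.2) can be improved in this direction, that is, how few distinct levels can be used.

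For a nonzero reflexive space, we obtain the following exact worst-case numbers (Corollary 1).

| Functions $f_\theta$ | $\xi=0$ | $\xi\ne0$ |
|---|---|---|
| $C^1$-smooth | $1$ | $1$ |
| locally Lipschitz | $1$ | $2$ |
| with a modulus $\omega$, where $\omega(t)/t\to\infty$ as $t\downarrow0$ | $\dim\mathbb X+1$ | $\dim\mathbb X+1$ |

The first two rows require no uniformity in $\theta$. The upper bounds in the last two rows are cases of one rule: if $\xi$ and all horizontal Fréchet normals to the epigraphs of $f_\theta$ lie in a $k$-dimensional subspace, then $k+1$ levels suffice. We show that this number is optimal for every such subspace and every $\xi$ in it.

Proposition 1 develops results of Ledyaev and Treiman [11, Theorem 6.1(a)] and Khlopin [9, Lemma 6]. For suprema, related estimates were given by Mordukhovich and Nghia [14] and by Pérez-Aros [15, Theorem 3.8]. All these results localize the values only approximately. The bound on the number of levels that they provide is Carathéodory's bound $\dim\mathbb X+1$ on the number of subgradients. For smooth functions in finite dimensions, a single level is easy to obtain, because compactness reduces the question to a finite maximum. We know of no earlier dimension-free bound for nonconvex families.

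Our upper bounds use three known ideas: the link between monotonicity and invariance of an epigraph [4], invariance under measurable dynamics as in Frankowska, Plaskacz, and Rzeżuchowski [7], and the use of Helly's theorem to count constraints as in Levin [12]. Here the level plays the role of time, and a function of Zahorski [16] keeps the variational argument away from exceptional levels.

Section 2 collects notation and the cited facts. Section 3 proves a mean value inequality whose direction depends on the level. The upper bounds are derived from it in Section 4, and the matching examples are constructed in Section 5.

## 2. Definitions and notation

Throughout, $\mathbb X$ is a real Banach space, and $B$ and $B^*$ are the closed unit balls of $\mathbb X$ and $\mathbb X^*$. The space is *Fréchet smooth* if some equivalent norm is $C^1$ away from zero. Reflexive spaces have this property.

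A functional $\eta$ belongs to the Fréchet normal cone $\hat N(z;C)$ at $z\in C$ if $\eta(z'-z)\le o(\|z'-z\|)$ for $z'\in C$. For a lower semicontinuous function $f$ that is finite at $x$, put

$$\hat\partial f(x)\triangleq\{\zeta\mid(\zeta,-1)\in\hat N(x,f(x);\operatorname{epi}f)\},\qquad \hat\partial^\infty f(x)\triangleq\{\eta\mid(\eta,0)\in\hat N(x,f(x);\operatorname{epi}f)\}.$$

Elements of $\hat\partial^\infty f(x)$ are called *horizontal normals*. Clarke subgradients are defined like $\hat\partial f(x)$, with the larger Clarke normal cone [3, Section 2.4]. The lower semicontinuous envelope of $f$ is $\operatorname{lsc}f$.

If $f(x+th)\le f(x)+O(t)$ as $t\downarrow0$, then $\eta h\le0$ for all $\eta\in\hat\partial^\infty f(x)$. Hence $\hat\partial^\infty f\equiv\{0\}$ if $f$ is locally Lipschitz, or continuous and Gâteaux differentiable.

A *modulus* is a nondecreasing function $\omega:[0;\infty)\to[0;\infty)$ with $\omega(0+)=0$. A family is *$\omega$-continuous* if, for some $r>0$, all its members satisfy $|f(x)-f(y)|\le\omega(\|x-y\|)$ whenever $\|x-y\|\le r$.

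We say that *$m$ levels suffice* for $\xi\in\hat\partial\operatorname{lsc}f_{\sup}(\check x)$ if, for every $\delta>0$, conditions (1.1) and (1.2) can be met with at most $m$ distinct numbers $f_{\theta_i}(x_i)$.

We will use the following facts. In (F1)–(F3), $\mathbb X$ is Fréchet smooth and $f:\mathbb X\to\mathbb R$ is continuous.

**(F1)** [13, Lemma 2.37]. Every $\eta\in\hat\partial^\infty f(x)$ is the norm limit of some $\lambda_n\zeta_n$, where $\lambda_n\downarrow0$, $\zeta_n\in\hat\partial f(x_n)$, and $x_n\to x$.

**(F2)** [13, Theorem 2.33]. If $x$ is a local minimizer of $f+a\|\cdot-x\|$ and $a>0$, then $f$ has Fréchet subgradients of norm less than $2a$ at points arbitrarily close to $x$.

**(F3)** [6]. Let $f$ be bounded below on a nonempty closed set $C$. There is a Fréchet differentiable $g$, with $\sup|g|$ and $\sup\|g'\|$ as small as desired, such that $f+g$ attains its minimum on $C$.

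**(F4)** [16]. For every Lebesgue null $G_\delta$ set $E\subset\mathbb R$, there is a continuous nondecreasing function whose derivative equals $+\infty$ on $E$ and exists and is finite at every other point.

**(F5)** [2, Theorem III.22]. Let $J$ be an interval and $D$ a Polish space. Let $G\subset J\times D$ belong to the product of the Lebesgue and Borel $\sigma$-algebras. If all sections of $G$ over $J$ are nonempty, then $G$ contains the graph of a Lebesgue measurable map $J\to D$.

For the last fact, consider pairs $(W,S)$ of closed separable subspaces $W\subset\mathbb E$ and $S\subset\mathbb E^*$. A family of pairs is *rich* if every pair is contained in one of its members and the family is stable under closures of unions of increasing sequences. Countable intersections of rich families are rich [1, 5].

**(F6)** [5, Theorem 3.1, applied to an indicator function]. For a nonempty closed set $C$ in a reflexive space $\mathbb E$, there is a rich family of pairs $(W,S)$ with two properties. Restriction to $W$ is an isometry of $S$ onto $W^*$. For $z\in C\cap W$, every Fréchet normal to $C\cap W$ at $z$, computed in $W$, extends to an element of $\hat N(z;C)\cap S$.

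## 3. Mean value inequality with a level-dependent direction

**Theorem 1.** *Let $\mathbb X$ be Fréchet smooth and $f:\mathbb X\to\mathbb R$ continuous. Let $U\subset\mathbb X$ be open, $J$ an open interval, $b\ne0$, and $v:J\to\mathbb X$ bounded and strongly measurable. Assume that, for every $x\in U$ with $f(x)\in J$,*

(i) *$\zeta v(f(x))\le b$ for all $\zeta\in\hat\partial f(x)$;*

(ii) *the function $c\mapsto\eta v(c)$ is constant on $J$ for each $\eta\in\hat\partial^\infty f(x)$.*

*Let $T>0$, $f(x_0)\le c_0$, and*

$$c(t)\triangleq c_0+bt\in J,\qquad \gamma(t)\triangleq x_0+\int_0^t v(c(s))\,ds\in U\quad\text{for all }t\in[0;T].$$

*Then $f(\gamma(T))\le c(T)$.*

P r o o f. We may assume that the norm is smooth. Fix $R>\sup\|v\|$.

**Normals to the epigraph.** We first check that, for $(x,c)\in\operatorname{epi}f\cap(U\times J)$,

$$\eta v(c)+\mu b\le0\quad\text{for all }(\eta,\mu)\in\hat N(x,c;\operatorname{epi}f). \tag{3.1}$$

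If $c>f(x)$, the point is interior and the normal is zero. Let $c=f(x)$. Then $\mu\le0$, and for $\mu<0$ inequality (3.1) is (i). For $\mu=0$, take the sequences from (F1). By (ii) and (i),

$$\eta v(c)=\eta v(f(x_n))\le\lambda_nb+R\|\eta-\lambda_n\zeta_n\|\to0.$$

**A minimization problem.** Suppose that $f(\gamma(T))>c(T)$. Choose $r>0$ such that $\gamma([0;T])+2rB\subset U$ and $f>c(T)$ on $\gamma(T)+2rB$.

Let $E$ be a null $G_\delta$ set that contains $0$ and all $t\in(0;T)$ at which the equality $\gamma'(t)=v(c(t))$ fails. Take the function $\psi_0$ given by (F4), and put

$$\psi(t)\triangleq\sigma\big(\psi_0(t)-\psi_0(0)+t\big),$$

where $\sigma>0$ is so small that $\psi(T)\le r^2$. Define

$$C\triangleq\{(x,t)\in\mathbb X\times[0;T]\mid f(x)\le c(t)\},\qquad \Phi(x,t)\triangleq\|x-\gamma(t)\|^2-\psi(t).$$

By (F3), some function $\Phi+g$ attains its minimum on $C$ at a point $(\hat x,\hat t)$. Here $g$ is Lipschitz and differentiable, $|g|<r^2$, and $|g'(x,t)(w,1)|<\sigma$ for all $w\in RB$. Comparison with $(x_0,0)\in C$ gives $\|\hat x-\gamma(\hat t)\|^2\le3r^2$. Hence $\hat x\in U$ and $\hat t<T$.

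**The minimizer avoids $E$.** We claim that there are positive $h_n\to0$ and points $x_n$ such that

$$(x_n,\hat t+h_n)\in C,\qquad\|x_n-\hat x\|\le2Rh_n.$$

If $b>0$ or $f(\hat x)<c(\hat t)$, take $x_n=\hat x$. Otherwise, $b<0$ and $f(\hat x)=c(\hat t)$. By (i) and continuity, all subgradients near $\hat x$ then have norm at least $|b|/R$. So (F2) yields $x_n\to\hat x$ with

$$f(x_n)<f(\hat x)-|b|\,\|x_n-\hat x\|/(2R),$$

and we take $h_n=\|x_n-\hat x\|/(2R)$.

The function $\Phi+\psi+g$ is locally Lipschitz. Therefore minimality gives $\psi(\hat t+h_n)-\psi(\hat t)\le O(h_n)$. Since $\psi'=+\infty$ on $E$, we obtain $\hat t\notin E$.

**The contradiction.** Now $0<\hat t<T$, and $\Phi+g$ is Fréchet differentiable at $(\hat x,\hat t)$. Thus $(\eta,\nu)\triangleq-(\Phi+g)'(\hat x,\hat t)$ is a Fréchet normal to $C$. Equivalently, $(\eta,\nu/b)$ is a Fréchet normal to $\operatorname{epi}f$ at $(\hat x,c(\hat t))$. For $w\triangleq v(c(\hat t))=\gamma'(\hat t)$, inequality (3.1) gives

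$$0\ge\eta w+\nu=\psi'(\hat t)-g'(\hat x,\hat t)(w,1)>0.$$

This is impossible. □

*Remark 1.* For a constant direction $v$, condition (ii) holds automatically, and the contrapositive of Theorem 1 yields [10, Theorem 1]. For locally Lipschitz $f$, condition (ii) holds for every $v$.

## 4. Upper bounds on the number of levels

**Theorem 2.** *Let $\mathbb X$ be reflexive, let all $f_\theta:\mathbb X\to\mathbb R$ be continuous, and let $\xi\in\hat\partial\operatorname{lsc}f_{\sup}(\check x)$.*

(a) *If a subspace $H\subset\mathbb X^*$ of finite dimension $k\ge0$ contains $\xi$ and all the sets $\hat\partial^\infty f_\theta(x)$, then $k+1$ levels suffice for $\xi$.*

(b) *If all $f_\theta$ are $C^1$-smooth, then one level suffices for $\xi$.*

P r o o f. Assume that $\check x=0$ and $\check y=0$. Put $m=k+1$ in case (a) and $m=1$ in case (b). Suppose that, for some $\delta>0$, conditions (1.1) and (1.2) cannot be met with $m$ levels. Define

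$$I\triangleq(-\delta;\delta),\qquad L\triangleq\|\xi\|+\delta,\qquad\varkappa\triangleq\delta^2/(16L)\le\delta/16.$$

**Step 1: the starting point.** Choose $T>0$ such that $(2+2L)T<\delta$ and

$$f_{\sup}(x)\ge\xi x-\varkappa\|x\|/5\quad\text{for all }x\in2TB.$$

Put $c_0\triangleq\varkappa T/5$, and note that $[c_0-LT;c_0+LT]\subset I$. Since $\operatorname{lsc}f_{\sup}(0)=0$, there is $x_0\in TB$ with $|\xi x_0|\le c_0$ and $f_{\sup}(x_0)<c_0$. So, for some half-line $\Theta\subset(1/\delta;\infty)$,

$$f_\theta(x_0)\le c_0\quad\text{for all }\theta\in\Theta. \tag{4.1}$$

On $x_0+TB$, we have $f_{\sup}(x)\ge\xi(x-x_0)-3c_0$. Since $c_0-\varkappa T=-4c_0$, it follows that

$$\sup_{\theta\in\Theta}f_\theta(x)>c_0+\xi(x-x_0)-\varkappa T\quad\text{for all }x\in x_0+TB. \tag{4.2}$$

Let $Z(c)$ be the union of the sets $\hat\partial f_\theta(x)$ over all $\theta\in\Theta$ and $\|x\|<\delta$ with $f_\theta(x)=c$. By our supposition,

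$$\|\zeta-\xi\|\ge\delta\quad\text{for all }c_1,\dots,c_m\in I,\ \ \zeta\in\operatorname{co}\big(Z(c_1)\cup\dots\cup Z(c_m)\big). \tag{4.3}$$

From now on, we use only (4.1)–(4.3) and the hypothesis of (a) or (b).

**Step 2: reduction to separable $\mathbb X$ and countable $\Theta$.** By (4.2) and paracompactness, the ball $x_0+TB$ has a locally finite cover by relatively open, possibly empty, sets $O_\theta$, $\theta\in\Theta$, such that $f_\theta$ exceeds the right-hand side of (4.2) on $O_\theta$. For a separable subspace $\mathbb Y$, the set

$$\Theta(\mathbb Y)\triangleq\{\theta\mid O_\theta\cap\mathbb Y\ne\varnothing\}$$

is countable.

Equip $\mathbb X\times\mathbb R$ with the sum norm, and let $\mathcal R_\theta$ be the rich family from (F6) for $\operatorname{epi}f_\theta$. Start with $\mathbb Y_0=\mathbb Rx_0$ and $S_0=\mathbb R(\xi,-1)$, and choose increasing pairs

$$(\mathbb Y_{n+1}\times\mathbb R,\,S_{n+1})\in\bigcap_{\theta\in\Theta(\mathbb Y_n)}\mathcal R_\theta.$$

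Let $\mathbb Y$ and $S$ be the closures of the unions of $\mathbb Y_n$ and $S_n$. The sets $O_\theta$ are relatively open and $x_0\in\mathbb Y_0$, so $\Theta(\mathbb Y)=\bigcup_n\Theta(\mathbb Y_n)$. Hence $(\mathbb Y\times\mathbb R,S)\in\mathcal R_\theta$ for all $\theta\in\Theta(\mathbb Y)$.

Replace $\mathbb X$ and $\Theta$ by $\mathbb Y$ and $\Theta(\mathbb Y)$, and restrict $f_\theta$, $\xi$, and $H$ to $\mathbb Y$. Conditions (4.1) and (4.2) persist, and so does smoothness. The new horizontal normals extend to old ones, so in case (a) they lie in the restricted $H$, whose dimension is at most $k$. For each new subgradient $\zeta$, the normal $(\zeta,-1)$ extends to an old normal lying in $S$. Since $(\xi,-1)\in S$ and restriction is isometric on $S$, condition (4.3) also persists.

**Step 3: motion across levels.** Call a pair $(t,c)\in[0;T]\times I$ *attainable* if there is $x\in x_0+tB$ such that

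$$\sup_{\theta\in\Theta}f_\theta(x)\le c\le c_0+\xi(x-x_0)-\varkappa t. \tag{4.4}$$

The pair $(0,c_0)$ is attainable by (4.1). No pair $(T,c)$ is attainable, by (4.2).

*Claim.* Let $J\subset I$ be an open interval, $0<|b|\le L$, and $D\subset B$ a closed convex set. Assume that:

- $\xi w\ge b+\varkappa$ for all $w\in D$;
- every horizontal normal of every $f_\theta$ is constant on $D$;
- for each $c\in J$, some $w\in D$ satisfies $\zeta w\le b-\varkappa$ for all $\zeta\in Z(c)$.

Let $t\in(0;T]$ and $c_0+bs\in J$ for $0<s<t$. If $b<0$, assume also that $c_0\in J$. Then $(t,c_0+bt)$ is attainable.

To prove the claim, take a dense sequence $(p_j)$ in the separable space $\mathbb X^*$ and put

$$A_j\triangleq\{c\in J\mid\|\zeta-p_j\|<\varkappa/2\text{ for some }\zeta\in Z(c)\}.$$

The graph of $\hat\partial f_\theta$ is a Borel set, because it equals

$$\bigcap_{i\ge1}\bigcup_{n\ge1}\big\{(x,\zeta)\mid f_\theta(x+h)\ge f_\theta(x)+\zeta h-\|h\|/i\ \text{ for all }h\in B/n\big\}$$

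and the sets in braces are closed. Since $\Theta$ is countable, each $A_j$ is analytic and therefore Lebesgue measurable.

The set of all $(c,w)\in J\times D$ such that $p_jw\le b-\varkappa/2$ whenever $c\in A_j$ has nonempty sections. By (F5), it contains the graph of a measurable map $v:J\to D$. Then $\zeta v(c)\le b$ for every $c\in J$ and $\zeta\in Z(c)$. Put

$$\gamma(s)\triangleq x_0+\int_0^sv(c_0+b\tau)\,d\tau\in x_0+sD.$$

Apply Theorem 1 to each $f_\theta$ on $U=\{\|x\|<\delta\}$. If $b<0$, it gives $f_\theta(\gamma(s))\le c_0+bs$ for $s<t$. If $b>0$, start from the point $x_0$ and the level $c_0+b\tau$ to get

$$f_\theta\big(x_0+\gamma(s)-\gamma(\tau)\big)\le c_0+bs\quad\text{for }0<\tau<s<t.$$

In both cases, continuity gives $f_\theta(\gamma(t))\le c_0+bt$. Moreover, $\xi(\gamma(t)-x_0)\ge(b+\varkappa)t$. This proves the claim.

For $c\in I$, define the weakly compact convex set

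$$V(c)\triangleq\{v\in B\mid(\zeta-\xi)v\le-\delta\text{ for all }\zeta\in Z(c)\}.$$

By (4.3), separation, and reflexivity, any $m$ of these sets have a common point.

**Step 4: case (a).** Let $\pi:\mathbb X\to H^*$ be the evaluation map. The sets $\pi V(c)$ are compact and convex, they lie in a space of dimension at most $k$, and any $k+1$ of them intersect. By Helly's theorem, they have a common point $u$.

Put $D\triangleq\{w\in B\mid\pi w=u\}$. This set meets every $V(c)$, and each element of $H$ is constant on it. Let $\beta$ be the value of $\xi$ on $D$, and choose a nonzero $b\in[\beta-3\delta/4;\beta-\delta/4]$. The claim with $J=I$ shows that $(T,c_0+bT)$ is attainable. This contradiction proves (a).

**Step 5: case (b).** Define

$$P\triangleq\{c\in I\mid\xi v\ge\delta/2\text{ for some }v\in V(c)\},\qquad M\triangleq I\setminus P.$$

If $c\in M$, $v\in V(c)$, and $\zeta\in Z(c)$, then $\zeta v<-\delta/2$. Hence

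$$\|\zeta\|\ge\delta/2\quad\text{for all }c\in M,\ \zeta\in Z(c). \tag{4.5}$$

For $c\in P$, take $v\in V(c)$ with $\xi v\ge\delta/2$, and put $b=\delta/4$ and $\lambda=b/(\xi v-\delta/4)$. For $c\in M$, take any $v\in V(c)$, and put $b=-\delta/4$ and $\lambda=b/(\xi v-3\delta/4)$. In both cases, $\delta/(4L)\le\lambda\le1$, and $w=\lambda v$ satisfies

$$\xi w\ge b+\varkappa,\qquad\zeta w\le b-\varkappa\quad\text{for all }\zeta\in Z(c).$$

All horizontal normals vanish. So the claim applies, with $D=\{w\in B\mid\xi w\ge b+\varkappa\}$, to intervals $J\subset P$ with $b=\delta/4$ and to intervals $J\subset M$ with $b=-\delta/4$.

Let $M^+$ be the set of limits in $I$ of nonincreasing sequences from $M$. We show that some pair $(t,c)$ with $c\in M^+\cap\operatorname{cl}P$ is attainable. There are three cases.

- If $c_0\in M^+\cap\operatorname{cl}P$, take $(0,c_0)$.
- If $c_0\notin M^+$, let $(c_0;c)$ be the largest open interval in $P$ with left endpoint $c_0$. Move upward by the claim.
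- If $c_0\in M^+\setminus\operatorname{cl}P$, let $c$ be the left endpoint of the component of $I\setminus\operatorname{cl}P$ containing $c_0$. Move downward by the claim.

In the last two cases, the level $c$ is reached at some time $t<T$, since no pair with time $T$ is attainable. Thus $c\in I$, and the maximality of the interval gives $c\in M^+\cap\operatorname{cl}P$.

It remains to move without rising above the level $c$. Take a nonincreasing sequence $c_n^-\to c$ in $M$ and a sequence $c_n^+\to c$ in $P$. Choose $v_n^\pm\in V(c_n^\pm)$ with $\xi v_n^-\le\delta/2\le\xi v_n^+$. Passing to subsequences, assume that $v_n^\pm\to v^\pm$ weakly. Choose $v\in[v^-;v^+]$ with $\xi v=\delta/2$.

Let $\theta\in\Theta$, $\|z\|<\delta$, and $f_\theta(z)=c$, and suppose that $z$ is not a local maximizer of $f_\theta$. The intermediate value theorem gives $z_n^-\to z$ with $f_\theta(z_n^-)=c_n^-$ for large $n$. By (4.5) and continuity of the derivative, $f_\theta'(z)\ne0$. So there are also $z_n^+\to z$ with $f_\theta(z_n^+)=c_n^+$ for large $n$. Passing to the limit in $(f_\theta'(z_n^\pm)-\xi)v_n^\pm\le-\delta$, we obtain

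$$f_\theta'(z)v\le\xi v-\delta=-\delta/2. \tag{4.6}$$

Let $x$ satisfy (4.4) for our pair $(t,c)$. Suppose that $f_\theta(x+(T-t)v)>c$ for some $\theta\in\Theta$. Let $z$ be the last point of the segment $[x;x+(T-t)v]$ at which $f_\theta=c$. Then $z$ is not a local maximizer and $f_\theta'(z)v\ge0$, contrary to (4.6).

Hence $f_\theta(x+(T-t)v)\le c$ for all $\theta\in\Theta$. Since $\xi v\ge\varkappa$, the pair $(T,c)$ is attainable. This contradiction proves (b). □

*Remark 2.* The levels cannot be prescribed to equal $\check y$, as the constant functions $f_\theta\equiv1/(1+\theta)$ show.

*Remark 3.* For continuous Gâteaux differentiable functions, part (a) gives two levels, and one level if $\xi=0$. We do not decide whether one level always suffices in this class.

## 5. Lower bounds on the number of levels

We regard a finite list $g_1,\dots,g_m$ as a family by putting $f_\theta=g_i$ when $\lfloor\theta\rfloor\equiv i\pmod m$. Then $f_{\sup}=\max_ig_i$.

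**Theorem 3.** *Let $\mathbb X$ be a Banach space, $H\subset\mathbb X^*$ a subspace of finite dimension $k\ge1$, and $\xi\in H$. Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. There are $\omega$-continuous functions $g_1,\dots,g_{k+1}$ on $\mathbb X$ and a number $\delta_0>0$ such that:*

(i) *all horizontal normals of all $g_i$ lie in $H$;*

(ii) *$\xi\in\hat\partial(\max_ig_i)(0)$;*

(iii) *every convex combination of Clarke subgradients of the functions $g_i$, taken at arbitrary points on at most $k$ levels, is at distance at least $\delta_0$ from $\xi$.*

*In particular, $k$ levels do not suffice for $\xi$.*

P r o o f. Put $m\triangleq k+1$. Let $a_1,\dots,a_m$ be the vertices of a simplex in $H$ whose interior relative to $H$ contains $0$ and $\xi$. Put $R\triangleq\max_i\|a_i\|$. We will take $g_i(x)=\varphi_i(a_ix)$, where the increasing functions $\varphi_i$ have subgradients on pairwise disjoint sets of levels.

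**The sets of levels.** Put $C_n\triangleq4^{n+1}(2m+1)$ and $\ell_0\triangleq1$. For $n\ge1$, choose $p_n>0$ such that $\ell_{n-1}/p_n$ is an integer and

$$\omega(\tau/R)\ge C_{n+1}\tau\quad\text{for all }\tau\in[0;p_n]. \tag{5.1}$$

Then put $\ell_n\triangleq2^{-n}p_n/(2m+1)$. For $i=1,\dots,m$, define

$$G_n\triangleq(0;2^{-n}p_n)+p_n\mathbb Z,\qquad K_{i,n}\triangleq\big([(2i-1)\ell_n;2i\ell_n]+p_n\mathbb Z\big)\setminus\bigcup_{j>n}G_j.$$

The sets $K_{i,n}$ are closed. They are pairwise disjoint: this is clear for a fixed $n$, and for different $n$ it follows from $K_{i,n}\subset G_n$. So the sets $E_i\triangleq\bigcup_nK_{i,n}$ are pairwise disjoint.

For $j>n$, the number $\ell_n$ is an integer multiple of $p_j$. Hence $G_j$ occupies the fraction $2^{-j}$ of any interval of length $\ell_n$. It follows that $K_{i,n}$ is $p_n$-periodic and has measure at least $\ell_n/2$ in each period.

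**The functions.** Define

$$\chi_i(c)\triangleq\int_0^c\sum_{n\ge1}2^{-n}\mathbf 1_{K_{i,n}}(s)\,ds.$$

This function is nondecreasing and $1$-Lipschitz. An interval of length $h\ge p_n$ contains at least $h/(2p_n)$ nonoverlapping intervals of length $p_n$. Therefore

$$\chi_i(c+h)-\chi_i(c)\ge2^{-n}\cdot\frac{h}{2p_n}\cdot\frac{\ell_n}{2}=\frac h{C_n}\quad\text{for all }h\ge p_n. \tag{5.2}$$

Since $p_n\downarrow0$, the function $\chi_i$ is an increasing homeomorphism of $\mathbb R$. Put

$$\varphi_i\triangleq\chi_i^{-1},\qquad g_i(x)\triangleq\varphi_i(a_ix).$$

Let $0<\tau<p_1/C_1$ and $h\triangleq\varphi_i(t+\tau)-\varphi_i(t)$. Then $h\ge\tau$, and $h<p_1$ by (5.2). Choose $n$ with $p_{n+1}\le h<p_n$. By (5.2) and (5.1),

$$h\le C_{n+1}\tau\le\omega(\tau/R).$$

Thus the functions $g_i$ are $\omega$-continuous.

For each $x$, we have $\max_ia_ix\ge\max(0,\xi x)$. Since $\varphi_i(t)\ge t$ for $t\ge0$, this gives $\max_ig_i(x)\ge\xi x$, with equality at $x=0$. This proves (ii).

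**The subgradients.** The epigraph of $g_i$ is $\{(x,c)\mid a_ix-\chi_i(c)\le0\}$, and $a_i\ne0$. By the normal cone formula for a Lipschitz inequality [3, Corollary 1 of Theorem 2.4.7], every Clarke normal at $(x,g_i(x))$ has the form $\lambda(a_i,-\rho)$. Here $\lambda\ge0$, and $\rho\in[0;1]$ is a Clarke subgradient of $\chi_i$ at $g_i(x)$. This proves (i).

If $c\notin E_i$, then for each $n$ some neighborhood of $c$ misses $K_{i,1},\dots,K_{i,n}$. So $\chi_i$ is $2^{-n}$-Lipschitz near $c$, and its only Clarke subgradient at $c$ is $\rho=0$. Consequently, $g_i$ has Clarke subgradients only on levels from $E_i$, and all of them lie in the ray $[1;\infty)a_i$.

For each $j$, the functionals $a_i$, $i\ne j$, are linearly independent. Choose $v_j\in\mathbb X$ with $a_iv_j=1$ for all $i\ne j$. Since $0$ and $\xi$ are interior points of the simplex, $a_jv_j<0$ and $\xi v_j<1$.

Any $k$ levels miss one of the $k+1$ disjoint sets $E_i$, say $E_j$. All Clarke subgradients on these levels then satisfy $\zeta v_j\ge1$, and so do their convex combinations. This proves (iii) with

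$$\delta_0\triangleq\min_j\,(1-\xi v_j)/\|v_j\|.\qquad\square$$

*Example 1.* For $\xi\ne0$, consider the Lipschitz functions

$$g_1\equiv0,\qquad g_2(x)\triangleq\min(2\xi x,3\xi x).$$

Their maximum is $\max(0,2\xi x)$, which has the subgradient $\xi$ at $0$. The only Fréchet subgradient on a positive level is $2\xi$, and the only one on a negative level is $3\xi$. On the level $0$, the function $g_2$ has no Fréchet subgradients, so only $0$ is available. Thus one level does not suffice for $\xi$.

**Corollary 1.** *Let $\mathbb X\ne\{0\}$ be reflexive and $\xi\in\mathbb X^*$. Consider the least number of levels that suffices for $\xi$ for all families in a given class and all $\check x$ with $\xi\in\hat\partial\operatorname{lsc}f_{\sup}(\check x)$. This number is:*

- *$1$ for $C^1$-smooth functions;*
- *$1$ if $\xi=0$ and $2$ if $\xi\ne0$, for locally Lipschitz functions;*
- *$\dim\mathbb X+1$ for $\omega$-continuous families, whenever $\omega(t)/t\to\infty$ as $t\downarrow0$. If $\dim\mathbb X=\infty$, this means that no finite number works for all such families.*

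P r o o f. The first assertion is Theorem 2(b). The second follows from Theorem 2(a) with $H=\mathbb R\xi$ and Example 1. For the third, apply Theorems 2(a) and 3 with $H=\mathbb X^*$ in finite dimensions. In infinite dimensions, apply Theorem 3 with arbitrarily large $k$. □

Outside reflexive spaces, it is natural to replace the norm approximation in (1.1) by a weak* closure. The one-level estimate fails even in that form.

**Theorem 4.** *On every nonreflexive Banach space, there are convex $C^\infty$-smooth functions $f_\theta$ with a common Lipschitz constant, a subgradient $\xi\in\hat\partial f_{\sup}(0)$, and $\delta_0>0$ with the following property. For every $c\in\mathbb R$, the weak\* closed convex hull of $\{f_\theta'(x)\mid f_\theta(x)=c\}$ is at distance at least $\delta_0$ from $\xi$.*

P r o o f. Write the space as $\mathbb R\times\mathbb Y$, where $\mathbb Y$ is nonreflexive. By James's theorem [8], there are bounded sequences $y_m\in\mathbb Y$ and $\eta_n\in\mathbb Y^*$ with $\eta_ny_m=1$ for $n\le m$ and $\eta_ny_m=0$ for $n>m$. Any weak* cluster point of $(\eta_n)$ vanishes on all $y_m$. Subtracting it, we may assume that $0$ is a weak* cluster point.

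Take a convex $C^\infty$ function $\psi$ with $\psi(s)=s/2$ for $s\le0$ and $\psi'(s)=2$ for $s\ge1$. For $n=\lfloor\theta\rfloor+1$, put

$$f_\theta(t,y)\triangleq\psi\big(n(t+\eta_ny)\big)/n,\qquad\xi\triangleq(1,0).$$

Since $\psi(s)\ge s-1$ and $\limsup_n\eta_ny\ge0$, we have $f_{\sup}(t,y)\ge t$, with equality at the origin. So $\xi\in\hat\partial f_{\sup}(0)$.

Each gradient has the form $\zeta=\lambda(1,\eta_n)$ with $\lambda\in[1/2;2]$. On a level $c\le0$, we have $\lambda=1/2$, so $(\zeta-\xi)(1,0)=-1/2$.

For $c>0$, take an integer $m\ge2/c$. Since $\psi(1)\le2$, on the level $c$ we have $\lambda=2$ whenever $n>m$. For $v\triangleq-(1,3y_m)$, the number $(\zeta-\xi)v$ equals $1-4\lambda\le-1$ if $n\le m$, and equals $-1$ if $n>m$.

These inequalities pass to weak* closed convex hulls, and the test vectors are bounded uniformly in $c$. □

*Remark 4.* By Theorems 2(b) and 4, a Banach space is reflexive if and only if one level suffices for all families of $C^1$-smooth functions on it.
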